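\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Spark}{\mathrm{Spark}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vskip 0.08in\noindent\textbf{#1}}
\newcommand{\pf}{\vskip 0.08in\noindent\emph{Proof.} }
\begin{document}

\title{\textbf{NP-Hardness of Finding and Certifying Unique Sparsest Solutions Far Below Half the Spark}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} A solution of $Ax=b$ with fewer than $\Spark(A)/2$ nonzero entries is the unique sparsest one. We show that, for worst-case matrices, this fact cannot be made algorithmic even when its hypothesis holds with a polynomial margin. Fix any small $\eps>0$. For matrices with $n$ columns and entries $0,\pm1$, it is NP-hard to distinguish spark at most $n^{\eps}$ from spark greater than $n^{1/2-\eps}$, and the same gap holds for $\ell_0$-minimization. Unless $\mathrm{NP}=\mathrm{RP}$, each of the following is impossible in polynomial time on the class of full-spark integer $m\times 2m$ matrices: recovering every $m^{1/2+\eps}$-sparse vector, certifying that the spark exceeds $m^{1/2+\eps}$, and certifying the uniqueness of every $m^{1/2+\eps}$-sparse solution, even with the help of $b$. The proofs rest on a local-to-global theorem for sparse signed tables, which we derive from linear lossless expanders. It also gives polynomial-factor hardness for linear codes and lattices.

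\section{Introduction}

Let $A$ be a real $m\times n$ matrix with $m<n$, and write $\|x\|_0$ for the number of nonzero entries of $x$. The problem
$$\min\{\|x\|_0:~Ax=b\}$$
lies at the base of sparse representation and compressed sensing \cite{BDE09}. Its uniqueness theory is governed by $\Spark(A)$, the least value of $\|y\|_0$ over the nonzero vectors $y$ in the kernel of $A$. A matrix with $\Spark(A)=m+1$ is said to have \emph{full spark}.

\head{Theorem 1.1} (\cite{DE03}). \emph{Any solution of $Ax=b$ with fewer than $\Spark(A)/2$ nonzero entries is strictly sparser than all other solutions.}
\vskip 0.08in

To apply this theorem one must find the solution and bound the spark from below. Both $\ell_0$-minimization \cite{N95} and the computation of the spark \cite{K95,TP14} are NP-hard, so much work has gone into computable substitutes. These include the bound $\Spark(A)\ge1+1/\mu(A)$, where $\mu$ is the mutual coherence \cite{DE03}, and the Babel function \cite{T04}.

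Zhao \cite{Z12} sharpened both bounds. He also proposed to optimize the coherence over row scalings $WA$, and, following a question in \cite{BDE09}, to let a uniqueness condition depend on $b$. Coherence can nevertheless fall far short of the spark. For an $m\times2m$ matrix the Welch bound \cite{W74} gives $1+1/\mu(WA)\le1+\sqrt{2m-1}$ for every scaling, whereas the spark may be $m+1$.

Exact NP-hardness does not explain a loss of this size. The strongest approximation hardness that we know of over the reals stops short of polynomial factors.

\head{Theorem 1.2} (\cite{ABSS97,AK98,BGLR25}). \emph{Unless NP has randomized quasi-polynomial-time algorithms, neither the minimum above nor $\Spark(A)$ can be approximated in polynomial time within a factor $2^{\log^{1-\eps}n}$, for any fixed $\eps>0$.}
\vskip 0.08in

For the spark, every constant factor is NP-hard under randomized reductions \cite{BGLR25}. These results also do not address recovery under the hypothesis of Theorem 1.1. This leaves the question: \emph{If a solution is far sparser than half the spark, can it be found efficiently, and can its uniqueness be verified efficiently?}

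We answer both parts in the negative. Our main result (Theorem 5.3) states that \emph{unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method finds, or certifies the uniqueness of, all $m^{1/2+\eps}$-sparse solutions for all full-spark integer $m\times2m$ matrices}. If $m^{2+\eps}$ columns are allowed, recovery is already hard at sparsity $m^\eps$. Without the full-spark requirement, a deterministic reduction shows that the spark and the $\ell_0$-minimum are NP-hard to approximate within $n^{1/2-\eps}$ (Theorem 4.2). All these statements concern worst-case matrices and supports.

The reduction records a truth assignment in a few short tables. Each table lists the possible values of some parities of the assignment and has a $1$ at the correct value. Agreement between tables is a linear condition. The difficulty is that a solution of these equations may have entries of both signs, which cancel in every comparison and correspond to no assignment. We choose the tables so that such a solution must have many more nonzero entries than there are tables.

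Several ingredients are borrowed. Signed tables with consistent marginals are the super-assignments of Dinur, Kindler, Raz and Safra \cite{DKRS03}, which were used for unique shortest vectors in $\ell_p$, $p>2$, by Hecht and Safra \cite{HeS25}. We control cancellation with the expanders of Guruswami, Umans and Vadhan \cite{GUV09}, in the linear form that Cheraghchi and Indyk applied to sparse Walsh--Hadamard transforms \cite{CI17}. The recursion is modelled on proof composition \cite{AS98}, and one of its steps on plane and tensor tests \cite{RS97,BS06}. A recent preprint \cite{O26} obtains polynomial-factor hardness, with small exponents, for the closest vector and binary nearest codeword problems by combining such tables with Reed--Solomon moments. We do not use that argument, nor the PCP theorem.

Section 2 introduces the tables and two ways of gluing them. Section 3 iterates these to reach tables of polynomial size. The deterministic hardness results are proved in section 4, and full-spark matrices are treated in section 5. Section 6 records consequences for codes and lattices.

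\section{Sparse tables and their marginals}

Fix an integer $r\ge1$, and let $N$ be sufficiently large in terms of $r$. Logarithms are to base $2$. We use throughout the parameters
\begin{equation}\label{par}
u=\lceil400\,r\log N\rceil,\qquad \kappa=2^u,\qquad g=\kappa^r,\qquad s=(r+2)u .
\end{equation}
Here $\kappa$ will bound the number of tables, and $g$ is the sparsity up to which we classify all solutions.

\subsection{Views, separating families, and gluing families}

Let $V$ be a finite-dimensional vector space over $\F_2$. A \emph{view} is a subspace $U\subseteq V$, a \emph{label} of $U$ is a linear map $U\to\F_2$, and a \emph{table} on $U$ is a real function on its labels. The \emph{marginal} of a table on a subspace $U'\subseteq U$ is obtained by adding the entries of labels with the same restriction to $U'$.

We regard $V$ as the space of linear forms on its own label set $X=V^*$. A linear map $h:X\to\F_2^t$ then defines a view, the span of its $t$ coordinates. The labels of this view are the points of $h(X)$, and a marginal on it is a sum over the fibres of $h$.

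A \emph{family} is a finite list of views, with repetitions allowed, and the union of families means their concatenation. A \emph{system} on a family assigns a table to each member. It is \emph{consistent} if the tables of any two members $U,U'$ have the same marginal on $U\cap U'$. Its \emph{weight} is its total number of nonzero entries. A family \emph{covers} a view if one of its members contains that view, and it covers a family if it covers every member.

\head{Definition 2.1.} \emph{A family separates $V$ if every nonzero table on $V$ with at most $2g$ nonzero entries has a nonzero marginal on some member. A family glues $V$ if every consistent system on it of weight $w\le g$ consists of the marginals of one table on $V$ with at most $w$ nonzero entries.}
\vskip 0.08in

Both properties are preserved by linear automorphisms of $V$.

\head{Lemma 2.2.} (i) \emph{If $\cF$ glues $V$, it still does so after a view covered by $\cF$ is added.}

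(ii) \emph{If $\cF$ and $\cF'$ glue $V$ and cover a common separating family, then $\cF\cup\cF'$ glues $V$.}

(iii) \emph{Let $\cM$ glue $V$. For members $U,U'$ of $\cM$, let $\cS_{UU'}=\cS_{U'U}$ separate $U\cap U'$. Suppose that $\cF_U$ glues $U$ and contains $\cS_{UU'}$ for every $U'$. Then $\bigcup_{U\in\cM}\cF_U$ glues $V$.}

\pf Take a consistent system of weight $w\le g$ on the family in question. In (i), the added table is a marginal of an old one.

In (ii), we obtain two tables on $V$, each with at most $w$ nonzero entries. By consistency their marginals agree on the separating family, so they are equal.

In (iii), each $\cF_U$ yields a table $\omega_U$ on $U$, and $\sum_U\|\omega_U\|_0\le w$. The marginals of $\omega_U$ and $\omega_{U'}$ on $U\cap U'$ agree on $\cS_{UU'}$, so they are equal. Thus $(\omega_U)$ is a consistent system on $\cM$ of weight at most $w$, and we apply the gluing property of $\cM$. ~$\Box$

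\subsection{Lossless linear maps}

\head{Definition 2.3.} \emph{Linear maps $h_1,\dots,h_k$ on an $\F_2$-space $X$ are $\eta$-lossless if}
$$\sum_{i=1}^k|h_i(Z)|\ge(1-\eta)k|Z|\qquad\mbox{\emph{for all $Z\subseteq X$ with $|Z|\le2g$.}}$$

We need $k$ to be much smaller than $g$. The following theorem makes this possible.

\head{Theorem 2.4} (\cite[Theorem 3.3]{GUV09}). \emph{Let $E\in\F_q[Y]$ be irreducible of degree $M$, and let $p,t$ be positive integers. For $y\in\F_q$ and $f\in\F_q[Y]$ of degree less than $M$, put
$$h_y(f)=\big((f^{p^j}\bmod E)(y)\big)_{j=0}^{t-1}\in\F_q^t .$$
Then every set $Z$ of at most $p^t$ such polynomials satisfies
$$\sum_{y\in\F_q}|h_y(Z)|\ge\big(q-(M-1)(p-1)t\big)|Z|.$$}

\head{Lemma 2.5.} \emph{Let $2s+8<M\le N$ and $\dim X\le M$. In time $M^{O(r)}$ one can construct $M^{-2}$-lossless linear maps $h_1,\dots,h_k:X\to\F_2^s$, where $k$ depends only on $M$ and $r$, and $2\le k\le M^{10r}$.}

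\pf Put $a=\lceil4\log M\rceil$, $p=2^{ra}$, $k=q=2^{(r+1)a}$ and $t=\lceil(ru+1)/(ra)\rceil$. Embed $X$ linearly among the polynomials of degree less than $M$. The maps $h_y$ are $\F_2$-linear because $p$ and $q$ are powers of $2$. We have $p^t\ge2g$ and $t\le M$, so the relative loss in Theorem 2.4 is at most $M^2p/q\le M^{-2}$. The number of output bits is
$$t(r+1)a\le(r+1)u+2+(r+1)a\le s.$$
The field and the polynomial $E$ can be constructed deterministically \cite{S90}. ~$\Box$

\head{Lemma 2.6.} \emph{Let $h_1,\dots,h_k$ be $\eta$-lossless on $X$.}

(i) \emph{If $|Z|\le2g$, there are at most $2\eta k|Z|$ pairs $(z,i)$ with $z\in Z$ such that $h_i(z)=h_i(z')$ for some other $z'\in Z$. In particular, a nonzero vector lies in at most $2\eta k$ of the kernels.}

(ii) \emph{If $\omega:X\to\R$ has $\|\omega\|_0\le2g$, its $k$ marginals together have at least $(1-2\eta)k\|\omega\|_0$ nonzero entries. So for $\eta<1/2$ the views of the $h_i$ form a separating family.}

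(iii) \emph{The maps $(x_1,\dots,x_t)\mapsto(h_i(x_1),\dots,h_i(x_t))$ are $t\eta$-lossless on $X^t$.}

\pf A fibre of size $j\ge2$ contributes $j-1\ge j/2$ to $|Z|-|h_i(Z)|$. This gives (i), where the last claim is the case $Z=\{0,x\}$. For (ii), let $Z$ be the support of $\omega$. Each pair $(z,i)$ not counted in (i) gives its own nonzero entry of a marginal.

The proof of (iii) reuses one seed on all blocks, as in \cite{TUZ07}. Let $Z\subseteq X^t$ with $|Z|\le2g$. For a prefix $\pi\in X^{j-1}$, let $w_\pi(x)$ be the number of strings of $Z$ that begin with $(\pi,x)$. Given $i$, keep in each fibre of $h_i$ one $x$ with the largest $w_\pi(x)$, and discard the strings that begin with $(\pi,x')$ for the other $x'$ of that fibre. The weight kept is
$$\sum_{v\ge1}|h_i(\{x:w_\pi(x)\ge v\})|,$$
and its average over $i$ is at least $(1-\eta)\sum_xw_\pi(x)$. Summing over all prefixes, at most $t\eta|Z|$ strings are discarded on average. Two strings that are never discarded have different images, as one sees at the first position where they differ. ~$\Box$

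\subsection{Two ways to lower the dimension}

\head{Definition 2.7.} \emph{Let $V$ have the basis $e_1,\dots,e_M$. A $d$-splitting of $V$ consists of a separating family $\cS_0$ and gluing families $\cF_1,\dots,\cF_M$ such that}

(a) \emph{each $\cF_a$ has at most $3M^{10r}$ members, all of dimension at most $d$;}

(b) \emph{$\cF_a$ covers $S+\langle e_a\rangle$ for every $S\in\cS_0$;}

(c) \emph{some member of $\cF_1$ has dimension at least $s+4$.}
\vskip 0.08in

Condition (b) will allow us to change coordinates. Our first splitting lowers the dimension as long as it exceeds about $2s$.

\head{Proposition 2.8.} \emph{If $2s+8<M\le N$, a $(\lceil M/2\rceil+s)$-splitting can be constructed in time $M^{O(r)}$.}

\pf Divide the basis to write $V=V_1\oplus V_2$, with dimensions $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$. Let $U_i\subseteq V_1$ and $U_j'\subseteq V_2$ be the views given by Lemma 2.5. Put $\cS_0=\{U_i\oplus U'_j\}_{i,j}$ and, for every $a$,
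$$\cF_a=\{U_i\oplus V_2\}_i\cup\{V_1\oplus U_j'\}_j .$$
Conditions (a)--(c) are immediate.

Let $E_\nu$ be the matrix that sends a table on $V_\nu$ to the list of its $k$ marginals. By Lemma 2.6(ii), any $2g$ or fewer columns of $E_\nu$ are linearly independent. A table on $V$ is a matrix $\Omega$ with rows indexed by $V_1^*$ and columns by $V_2^*$, and its marginals on $\cS_0$ form the matrix $E_1\Omega E_2^T$. If $\|\Omega\|_0\le2g$, this product vanishes only for $\Omega=0$. So $\cS_0$ separates $V$.

Now take a consistent system on $\cF_a$ of weight $w\le g$. Stack the tables on the $U_i\oplus V_2$ into a matrix $P$ with columns indexed by $V_2^*$. Place the other tables side by side in a matrix $Q$ with rows indexed by $V_1^*$. Consistency on the spaces $U_i\oplus U'_j$ says that
$$PE_2^T=E_1Q.$$
Delete the zero columns of $P$, the zero rows of $Q$, and the corresponding columns of $E_2$ and $E_1$. At most $g$ columns of each $E_\nu$ remain, so $E_\nu$ now has a left inverse $L_\nu$. Put $\Omega=QL_2^T$. Then $E_1\Omega=P$, and hence $\Omega E_2^T=L_1PE_2^T=Q$. So $\Omega$, extended by zeros, has the given marginals. Lemma 2.6(ii), applied to each column of $\Omega$, gives $\|\Omega\|_0\le\|P\|_0\le w$. ~$\Box$
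\vskip 0.08in

Halving alone would lead to a reduction of quasi-polynomial size. For large $M$ we use a faster step.

\head{Proposition 2.9.} \emph{If $(s+7)^{12}\le M\le N$, an $M^{3/4}$-splitting can be constructed in time $M^{O(r)}$.}

\pf Let $D=\lfloor M^{1/3}\rfloor$ and $\eta=M^{-2}$. Using the given basis, write a label of $V$ as $(\sigma,\tau)$, where $\sigma$ is a $D\times D\times D$ array of bits and $\tau$ consists of the remaining $M-D^3\le6D^2$ bits. Take $\eta$-lossless maps $h_1,\dots,h_k$ on $\F_2^D$ from Lemma 2.5. For a linear map $h$, let $h^{(\nu)}$ apply $h$ to every line of an array in direction $\nu\in\{1,2,3\}$. Maps acting in different directions commute.

Let $\cS_0$ consist of the views of the maps $(h_i^{(1)}\sigma,\tau)$. It separates $V$ by Lemma 2.6(ii) and (iii), applied for each fixed $\tau$. Given $a$, let $a_1$ be the first index of the array entry $e_a$, or $a_1=1$ if $e_a$ is a bit of $\tau$. The maps $\tilde h_i(v)=(h_i(v),v_{a_1})$ are again $\eta$-lossless. Let $\cF_a$ consist of the $3k$ views of
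$$(\tilde h_i^{(1)}\sigma,\tau),\qquad(h_j^{(2)}\sigma,\tau),\qquad(h_l^{(3)}\sigma,\tau)\qquad(1\le i,j,l\le k).$$
Their dimensions are at most $(s+7)D^2\le M^{3/4}$. Views of the first kind contain $\tau$ and the whole slice with first index $a_1$, so (b) and (c) hold.

It remains to prove gluing. A consistent system splits into consistent systems, one for each value of $\tau$, so we may ignore $\tau$. Let the weight be $w$, where $0<w\le g$. By induction on $w$, it suffices to lower the weight by subtracting the marginals of a table on $V$ with one nonzero entry. In the rest of the proof, ``label'' means a label with a nonzero entry in its table.

\emph{Step 1: a label with few collisions.} A \emph{cell} is a triple $(i,j,l)$, and it selects one table of each kind. A label of one of these three tables has an \emph{image} in the cell, obtained by applying the maps of the other two directions. Call the pair (label, cell) \emph{colliding} if another label of the same table has the same image. Call it \emph{clean} if no pair with the same cell and the same image is colliding.

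Since $s+1\le D$, each array involved has at most $D^2$ lines in any direction. By Lemma 2.6(iii), used twice, the $k^2$ image maps of a table are $2D^2\eta$-lossless. So there are at most $4D^2\eta k^2w$ colliding pairs. A cell and image that are not clean account for at least two colliding pairs and at most two others. Hence at most $8D^2\eta k^2w$ pairs are not clean.

Thus some label $\alpha$, with entry $\theta\ne0$, is clean in all but $8D^2\eta k^2$ of its $k^2$ cells. What follows uses only linearity and losslessness, so we may suppose that $\alpha$ lies in table $i$ of the first kind. Call $(j,l)$ clean if $\alpha$ is clean in $(i,j,l)$.

\emph{Step 2: partners.} Let $(j,l)$ be clean. No other label of table $i$ has the same value as $\alpha$ under $h_j^{(2)}$, so the marginal at $h_j^{(2)}\alpha$ is $\theta$. By consistency, table $j$ of the second kind has a label $\beta_j$ with $\tilde h_i^{(1)}\beta_j=h_j^{(2)}\alpha$. Any such label has the same image as $\alpha$. By cleanness there is only one, so its entry is $\theta$ and it does not depend on $l$. Likewise we get a label $\gamma_l$ of table $l$ of the third kind, with entry $\theta$, which does not depend on $j$. Applying the same reasoning to $\beta_j$ in place of $\alpha$ gives
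\begin{equation}\label{face}
h_l^{(3)}\beta_j=h_j^{(2)}\gamma_l\qquad\mbox{for every clean }(j,l).
\end{equation}

\emph{Step 3: a global array.} Call $j$ \emph{typical} if $(j,l)$ is clean for all but at most $k/(10D)$ values of $l$. At most $80D^3\eta k\le k/10$ indices are not typical. By Lemma 2.6(i), no nonzero vector is killed by all typical $h_j$. So there is a set $J$ of at most $D$ typical indices whose kernels intersect in zero, and there are linear maps $p_j$ with $\sum_{j\in J}p_jh_j=I$.

Let $L$ be the set of $l$ for which $(j,l)$ is clean for all $j\in J$. Then $|L|\ge0.9k$. Put $\sigma=\sum_{j\in J}p_j^{(2)}\beta_j$. By (\ref{face}),
$$h_l^{(3)}\sigma=\sum_{j\in J}p_j^{(2)}h_j^{(2)}\gamma_l=\gamma_l\qquad(l\in L).$$
For any typical $j$, it follows from this and (\ref{face}) that $h_l^{(3)}(h_j^{(2)}\sigma-\beta_j)=0$ for at least $0.8k$ values of $l$. Lemma 2.6(i), applied to each line in direction $3$, gives $h_j^{(2)}\sigma=\beta_j$.

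Subtract the marginals of the table whose only nonzero entry is $\theta$ at $\sigma$. This removes a nonzero entry from at least $1.8k$ tables, and creates at most one in each of the at most $1.2k$ others. So the weight decreases. ~$\Box$

\section{Gluing with views of logarithmic dimension}

To compose splittings by Lemma 2.2(iii), we must be able to insert prescribed views into a gluing family. We do so by changing coordinates one elementary operation at a time. Define
$$\Phi(M)=\left\{\begin{array}{ll}M^{3/4}&\mbox{if }M\ge(s+7)^{12},\\ \lceil M/2\rceil+s&\mbox{otherwise.}\end{array}\right.$$

\head{Lemma 3.1.} \emph{Let $2s+8<M=\dim V\le N$, and let $\cG$ be a nonempty family of views of dimension at most $s+4$. In time polynomial in $M^r$ and $|\cG|$, one can construct a family that glues $V$, contains $\cG$, and has at most $M^{13r}|\cG|$ members, all of dimension at most $\Phi(M)$.}

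\pf Take a $\Phi(M)$-splitting from Proposition 2.8 or 2.9, and let $G\in\cG$. By (c), there is an automorphism $T$ of $V$ such that $T\cF_1$ covers $G$. Gaussian elimination over $\F_2$ writes $T=\pi_1\cdots\pi_t$ with $t\le M^2$, where $\pi_j$ adds a basis vector $e_{a_j}$ to one other basis vector and fixes the rest. In particular, $\pi_j(S)\subseteq S+\langle e_{a_j}\rangle$ for every view $S$.

Put $T_0=I$ and $T_j=\pi_1\cdots\pi_j$. By (b), the gluing family $T_{j-1}\cF_{a_j}$ covers both of the separating families $T_{j-1}\cS_0$ and $T_j\cS_0$. Also, $T\cF_1$ covers $T\cS_0$. By Lemma 2.2(i) and (ii),
$$T_0\cF_{a_1}\cup\dots\cup T_{t-1}\cF_{a_t}\cup T\cF_1\cup\{G\}$$
glues $V$. This family covers $\cS_0$ and has at most $3(M^2+1)M^{10r}+1\le M^{13r}$ members. By Lemma 2.2(ii), the union of these families over $G\in\cG$ glues $V$. ~$\Box$
\vskip 0.08in

The next theorem is the local-to-global result on which all our reductions rest.

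\head{Theorem 3.2.} \emph{Let $\dim V\le N$, and let $\cG$ be a nonempty family of views of dimension at most $s+4$. In time polynomial in $N^r$ and $|\cG|$, one can construct a family that glues $V$, contains $\cG$, and has at most $2N^{290r}|\cG|$ members, all of dimension at most $2s+8$.}

\pf The construction is recursive in $M=\dim V$. If $M\le2s+8$, return $\{V\}\cup\cG$. Otherwise, use Lemma 2.5 to fix a family $\cS$ of at most $M^{10r}$ views of dimension at most $s$ that separates $V$. Then treat each $G\in\cG$ separately, as follows.

Apply Lemma 3.1 to $\{G\}\cup\cS$, obtaining a gluing family $\cM$ with at most $M^{24r}$ members. For each pair of members $U,U'$, Lemma 2.5 gives a family $\cS_{UU'}=\cS_{U'U}$ of at most $M^{10r}$ views of dimension at most $s$ that separates $U\cap U'$. Apply the construction to each $U\in\cM$, with prescribed family $\bigcup_{U'}\cS_{UU'}$. By Lemma 2.2(iii), the union $\cF^G$ of the results glues $V$. It contains $G$ and $\cS$, since a member of $\cM$ of dimension at most $2s+8$ is returned by its own call.

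Return $\bigcup_{G\in\cG}\cF^G$. All its parts contain $\cS$, so it glues $V$ by Lemma 2.2(ii).

Each prescribed view gives rise to at most $M^{58r}$ prescribed views at the next level. By induction, the output has at most $2|\cG|\max\prod_jM_j^{58r}$ members, where the maximum is over sequences with $2s+8<M_j\le N$ and $M_{j+1}\le\Phi(M_j)$. The terms with $M_j\ge(s+7)^{12}$ have product at most $N^{1+3/4+(3/4)^2+\cdots}=N^4$. The other terms satisfy
$$M_{j+1}-2s-1\le(M_j-2s-1)/2,$$
so there are $O(\log s)$ of them, and their product is $2^{O(\log^2s)}$. This is at most $N$ for large $N$, because $s=O(r^2\log N)$. Hence $\prod_jM_j\le N^5$, which gives the bounds on size and time. ~$\Box$

\section{Hardness of the spark and of uniqueness conditions}

\subsection{Encoding a formula by a subspace}

\head{Theorem 4.1.} \emph{Let $\varphi$ be a nonempty CNF formula with at most $N$ variables and at most $N$ clauses, each with at most four literals. Put $n=\kappa^{2r+6}$. In time $N^{O(r^2)}$ one can construct a subspace $\cC\subseteq\R^n$, given by equations with coefficients $0,\pm1$, and a linear form $\lambda$ with coefficients $0,1$, such that the following hold.}

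(i) \emph{Each satisfying assignment $\sigma$ determines a vector $y_\sigma\in\cC\cap\{0,1\}^n$ with $\lambda(y_\sigma)=1$. These vectors all have the same number $K\le\kappa$ of ones. Each of $\sigma$ and $y_\sigma$ can be computed from the other in polynomial time.}

(ii) \emph{Every $y\in\cC$ with $\|y\|_0\le g$ is a linear combination of the $y_\sigma$.}

(iii) \emph{The form $\lambda$ is nonzero on $\cC$, and $\cC_0:=\cC\cap\ker\lambda$ is nonzero.}

\pf Let $V$ be the space of $\F_2$-linear forms in the variables, so that its labels are the assignments. Take a separating family $\cS$ from Lemma 2.5 with $M=N$. For a clause $c$, let $G_c$ be the span of its variables. Apply Theorem 3.2 to the views $S+G_c$, for all $S\in\cS$ and all $c$. The resulting family $\cF$ has $K\le2N^{301r}\le\kappa$ members.

Introduce one coordinate for each label of each member of $\cF$. There are at most $\kappa2^{2s+8}=256\kappa^{2r+5}$ of these. Divide the remaining coordinates into two padding blocks, each longer than $g$. The equations of $\cC$ say that
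\begin{itemize}
\item the system of tables is consistent;
\item the table on $S+G_c$ vanishes at every label that falsifies $c$;
\item the vector is constant on each padding block.
\end{itemize}
Let $\lambda$ be the sum of the entries of the first table plus one coordinate of the first padding block. Then (iii) holds.

Let $y_\sigma$ have a $1$ at the restriction of $\sigma$ in every table, and zeros elsewhere. The views of $\cS$ determine $\sigma$ through a linear system over $\F_2$, by Lemma 2.6(i). This proves (i).

Let $y\in\cC$ with $\|y\|_0\le g$. It vanishes on the padding blocks. Since $\cF$ glues $V$, its tables are the marginals of a table $\omega$ on $V$ with $\|\omega\|_0\le g$. Let $\omega_c$ be the part of $\omega$ supported on assignments that falsify $c$. The marginal of $\omega_c$ on $S+G_c$ is the part of that table supported on falsifying labels, which is zero. So $\omega_c$ has zero marginal on every $S\in\cS$, and $\omega_c=0$. Therefore $y=\sum_\sigma\omega(\sigma)y_\sigma$, summed over satisfying assignments. ~$\Box$
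\vskip 0.08in

We will use the following consequence of (i) and (ii).
\begin{equation}\label{one}
\mbox{If $\varphi$ has at most one satisfying assignment, then $\|y\|_0>g$ for all $y\in\cC_0\setminus\{0\}$.}
\end{equation}

\subsection{Application}

\head{Theorem 4.2.} \emph{Fix $0<\eps<1/4$. For $m\times n$ matrices $A$ with $m<n$ and entries $0,\pm1$, each of the following is NP-hard under deterministic many-one reductions.}

(i) \emph{Distinguish $\Spark(A)\le n^\eps$ from $\Spark(A)>n^{1/2-\eps}$.}

(ii) \emph{Given a solvable system $Ax=b$, distinguish $\min\|x\|_0\le n^\eps$ from $\min\|x\|_0>n^{1/2-\eps}$.}

(iii) \emph{Given a system $Ax=b$ and a solution $x\in\{0,1\}^n$ with $\|x\|_0\le n^\eps$, distinguish the case that another solution is equally sparse from the case that $\Spark(A)>n^{1/2-\eps}$.}

\pf Choose $r$ with $3/(2r+6)\le\eps$, so that $\kappa\le n^\eps$ and $g\ge n^{1/2-\eps}$. Let $\varphi$ be a 3-CNF formula. For (i), let the rows of $A$ be a maximal independent set of the equations of $\cC$. For (ii), add the equation $\lambda(x)=1$. Both claims follow from Theorem 4.1.

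For (iii), take a new variable $z$. Form $\varphi'$ from the clauses $c\vee z$, for the clauses $c$ of $\varphi$, and the clauses $\neg z\vee\neg v$, for the variables $v$ of $\varphi$. The satisfying assignments of $\varphi'$ are those of $\varphi$ extended by $z=0$, together with one known assignment $\sigma_0$, in which only $z$ is true. Construct the system of (ii) for $\varphi'$, whose matrix has kernel $\cC_0$, and let $x=y_{\sigma_0}$. If $\varphi$ is satisfiable, there is a second solution with $K$ nonzero entries. Otherwise $\Spark(A)>g$ by (\ref{one}). ~$\Box$
\vskip 0.08in

By a \emph{uniqueness criterion} we mean a polynomial-time algorithm that accepts a rational triple $(A,b,x)$ only if $x$ is the unique sparsest solution of $Ax=b$. A criterion \emph{with a witness} may also read an auxiliary string of polynomial length, such as a scaling matrix, and it accepts a triple if it does so for some string. Acceptance of an instance from Theorem 4.2(iii) proves that $\varphi$ is unsatisfiable. This gives the next result.

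\head{Corollary 4.3.} \emph{Fix $0<\eps<1/4$. If some uniqueness criterion accepts every solution with $\|x\|_0\le n^\eps$ whenever $\Spark(A)>n^{1/2-\eps}$ and $n$ is large, then $\mathrm{P}=\mathrm{NP}$. If a criterion with a witness does so, then $\mathrm{NP}=\mathrm{coNP}$.}

\section{Hardness for full-spark matrices}

Two random constructions take us to full spark. The first is the usual generic truncation. The second is a form of expander-based distance amplification \cite{ABNNR92}. Both use the Schwartz--Zippel bound \cite{S80}: a nonzero polynomial of degree $d$ vanishes with probability at most $d/H$ when its variables are independent and uniform in $\{1,\dots,H\}$.

\head{Lemma 5.1.} \emph{Let $A'$ have $n'$ columns, where $n'>m$, and let $\Spark(A')>m$. Let $Q$ have $m$ rows and independent uniform entries in $\{1,\dots,2^{2n'}\}$. Then $QA'$ has full spark with probability at least $1-m2^{-n'}$.}

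\pf Each of the at most $2^{n'}$ minors of order $m$ of $QA'$ is a nonzero polynomial of degree $m$ in the entries of $Q$. ~$\Box$

\head{Lemma 5.2.} \emph{For $n=\kappa^{2r+6}$, one can sample in time polynomial in $n$ an integer $8n\times n$ matrix $B$ with at most $128n/g$ nonzero entries per column such that, with probability $1-o(1)$,
$$\|By\|_0>6n\qquad\mbox{for all $y\in\R^n$ with $\|y\|_0>g$.}$$}

\pf Select each position independently with probability $8/g$. Fill the selected positions with independent uniform numbers from $\{1,\dots,2^{11n}\}$, and the others with zeros. If some column has more than $128n/g$ selected positions, return $B=0$. Since $n/g\ge\sqrt n$, the Chernoff bound shows that this has probability $o(1)$.

The probability that some $n$ rows and $g$ columns contain no selected position is at most $2^{9n}e^{-8n}=o(1)$. If the selected positions of a square submatrix contain a perfect matching, its determinant is a nonzero polynomial in their values. So all such submatrices are nonsingular, except with probability at most $2^{9n}n2^{-11n}=o(1)$. Assume that none of these exceptions occurs.

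Let $y$ have support $Y$ with $|Y|>g$. More than $7n$ rows have a selected position in $Y$. Let $R$ consist of those among them in which $By$ vanishes. It suffices to show that $|R|<|Y|$, since $|Y|\le n$.

Suppose not. For $R'\subseteq R$, let $\Gamma(R')$ be the set of columns in $Y$ with a selected position in $R'$. Choose a minimal nonempty $R'$ with $|\Gamma(R')|\le|R'|$. By minimality, and because every row of $R$ has a neighbour, $|\Gamma(R')|=|R'|$ and Hall's condition holds. So the submatrix on $R'\times\Gamma(R')$ is nonsingular. But it annihilates the restriction of $y$ to $\Gamma(R')$, which is nonzero. This is a contradiction. ~$\Box$
\vskip 0.08in

We can now prove the main result.

\head{Theorem 5.3.} \emph{Fix $0<\eps<1/4$. The existence of any one of the following implies $\mathrm{NP}=\mathrm{RP}$.}

(i) \emph{A randomized polynomial-time algorithm that returns $x$ from $(A,Ax)$ with probability at least $1/2$, for every full-spark integer $m\times2m$ matrix $A$ and every integer vector $x$ with $\|x\|_0\le m^{1/2+\eps}$, once $m$ is large.}

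(ii) \emph{Such an algorithm for full-spark integer matrices with $m$ rows and at most $m^{2+\eps}$ columns, and vectors with $\|x\|_0\le m^\eps$.}

(iii) \emph{A polynomial-time computable function $\phi$ with $\phi(A)\le\Spark(A)$ for all integer matrices, and $\phi(A)>m^{1/2+\eps}$ for all large full-spark integer $m\times2m$ matrices.}

(iv) \emph{A uniqueness criterion that accepts $(A,Ax,x)$ for all $A$ and $x$ as in} (i).

\pf Choose $r\ge6/\eps$ and let $n=\kappa^{2r+6}$. Put
$$\Delta=129\kappa n/g=129\kappa^4\sqrt n .$$
Except in (ii), we take $m=5n$. Then $2\Delta\le m^{1/2+\eps}\le n$ for large $N$.

Let $\psi$ be a linear form on $\R^n$ with integer coefficients, which is zero except in (iv). With $B$ from Lemma 5.2, define
$$\iota(y)=\big(y,\ By,\ \underbrace{\psi(y),\dots,\psi(y)}_{\Delta},\ 0,\dots,0\big)\in\R^{10n}.$$
The first two blocks of $\iota(y_\sigma)$ have between $1$ and $\Delta$ nonzero entries in total.

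Given a rational subspace $\cD\subseteq\R^n$, compute an integer matrix $A'$ with kernel $\iota(\cD)$, and let $A[\cD]=QA'$ with $Q$ as in Lemma 5.1. This is an integer $m\times2m$ matrix of polynomial bit length, and its kernel always contains $\iota(\cD)$. If every nonzero vector of $\cD$ has more than $g$ nonzero entries, then $A[\cD]$ has full spark with probability $1-o(1)$, by Lemmas 5.1 and 5.2.

(i) By the theorem of Valiant and Vazirani \cite{VV86}, $\mathrm{NP}=\mathrm{RP}$ follows if we can find, in randomized polynomial time, the satisfying assignment $\sigma$ of any 3-CNF formula that has exactly one. Apply Theorem 4.1 to such a formula, and let $A=A[\cC_0]$. By (\ref{one}), $A$ has full spark with probability $1-o(1)$. Compute any $y^1\in\cC$ with $\lambda(y^1)=1$, and put $b=A\iota(y^1)$. Since $y^1-y_\sigma\in\cC_0$, we have $b=Ax$ for the integer vector $x=\iota(y_\sigma)$, and $\|x\|_0\le\Delta$. The algorithm therefore returns $x$ with probability at least $1/2-o(1)$. From its first block we read off $\sigma$ and check it.

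(ii) Proceed as in (i), but omit $\iota$ and apply Lemma 5.1 with $m=g$ to a matrix with kernel $\cC_0$. Here $n=m^{2+6/r}$ and $\|y_\sigma\|_0\le m^{1/r}$.

(iii) Given any 3-CNF formula $\varphi$, let $A=A[\cC]$. If $\varphi$ is satisfiable, then always $\phi(A)\le\Spark(A)\le\Delta$. Otherwise $A$ has full spark with probability $1-o(1)$, and then $\phi(A)>\Delta$. Thus $\mathrm{coNP}\subseteq\mathrm{RP}$. Since $\mathrm{RP}\subseteq\mathrm{NP}$, this gives $\mathrm{NP}=\mathrm{coNP}=\mathrm{RP}$.

(iv) Use $\varphi'$, $z$ and $\sigma_0$ from the proof of Theorem 4.2. Choose a table whose view contains $z$, and let $\psi$ be the sum of its entries at labels with $z=1$. Put $A=A[\cC_0]$ and $x=\iota(y_{\sigma_0})$, so that $\Delta<\|x\|_0\le2\Delta$. A satisfying assignment of $\varphi$ gives a solution with the same right-hand side and at most $\Delta$ nonzero entries, and then the criterion must reject. If $\varphi$ is unsatisfiable, $A$ has full spark with probability $1-o(1)$ by (\ref{one}), and then the criterion accepts. Again $\mathrm{coNP}\subseteq\mathrm{RP}$. ~$\Box$

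\head{Remark 5.4.} In (i) and (ii), every solution other than $x$ has more than $m-\|x\|_0$ nonzero entries. It is therefore equally hard to find any solution with at most $0.99m$ nonzero entries, although one with at most $m$ is given by Gaussian elimination.

\section{Consequences for codes and lattices}

Sections 2 and 3 and Theorem 4.1 use only that the entries of the tables lie in a field. So they apply to other sparse vector problems as well.

\head{Corollary 6.1.} \emph{Fix $0<\eps<1/4$ and a finite field.}

(i) \emph{For linear codes of length $n$ over this field, it is NP-hard to distinguish minimum distance at most $n^\eps$ from minimum distance greater than $n^{1/2-\eps}$.}

(ii) \emph{Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm corrects all patterns of at most $n^\eps$ errors in all such codes of distance greater than $n^{1/2-\eps}$ and large length. The code is part of the input.}

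(iii) \emph{The Euclidean length of a shortest nonzero vector of a lattice in $\mathbb{Z}^n$ is NP-hard to approximate within $n^{1/4-\eps}$.}

\emph{The reductions in} (i) \emph{and} (iii) \emph{are deterministic.}

\pf Take $r$ large. For (i), use the code $\cC$. For (ii), use the code $\cC_0$ of a formula with one satisfying assignment $\sigma$, and receive a word $y^1\in\cC$ with $\lambda(y^1)=1$. The error pattern is $y_\sigma$. For (iii), use the lattice $\cC\cap\mathbb{Z}^n$, a basis of which is computable by the Hermite normal form. Its minimum is at most $\sqrt\kappa$ if $\varphi$ is satisfiable, and greater than $\sqrt g$ otherwise. ~$\Box$
\vskip 0.08in

Hardness of the minimum distance, and of decoding beyond half the distance, goes back to Dumer, Micciancio and Sudan \cite{DMS03}. Recent deterministic reductions for shortest vectors are given in \cite{W26,HS26}. This area is developing quickly, and we claim no priority for Corollary 6.1.

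\head{Remark 6.2.} The exponent $1/2$ comes from Proposition 2.8, which cannot lower the dimension below $2s$, so that a table may have about $g^2$ entries. There is evidence that Theorem 4.1 cannot be improved in this respect. For a formula with one satisfying assignment, the shortest vector of $\cC\cap\mathbb{Z}^n$ is unique by a factor $\sqrt{g/\kappa}$, which approaches $n^{1/4}$ in the exponent. Cai \cite{C98} showed that the $n^{1/4}$-unique shortest vector problem is not NP-hard under many-one reductions unless the polynomial hierarchy collapses.

\section{Conclusions}

A large spark makes a sparse solution unique, but in the worst case it does not make the solution computable or its uniqueness checkable. Unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time lower bound for the spark loses a factor $n^{1/2-\eps}$ on some matrices. Unless $\mathrm{NP}=\mathrm{RP}$, recovery and certification both fail at sparsity $m^{1/2+\eps}$ on some full-spark $m\times2m$ matrices, whatever use is made of the right-hand side.

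We have not shown that sparsity below $\sqrt m$ is tractable for all full-spark $m\times2m$ matrices, and the true worst-case threshold may be lower. Our results also say nothing about Gaussian or other random matrices.

\begin{thebibliography}{99}
\bibitem{ABNNR92} N. Alon, J. Bruck, J. Naor, M. Naor and R. Roth, Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs, \emph{IEEE Trans. Inform. Theory}, 38 (1992).
\bibitem{AK98} E. Amaldi and V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, \emph{Theoret. Comput. Sci.}, 209 (1998).
\bibitem{ABSS97} S. Arora, L. Babai, J. Stern and Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, \emph{J. Comput. System Sci.}, 54 (1997).
\bibitem{AS98} S. Arora and S. Safra, Probabilistic checking of proofs: a new characterization of NP, \emph{J. ACM}, 45 (1998).
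\bibitem{BS06} E. Ben-Sasson and M. Sudan, Robust locally testable codes and products of codes, \emph{Random Structures Algorithms}, 28 (2006).
\bibitem{BGLR25} V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren, Inapproximability of finding sparse vectors in codes, subspaces, and lattices, \emph{Proc. FOCS}, 2025.
\bibitem{BDE09} A. Bruckstein, D. Donoho and M. Elad, From sparse solutions of systems of equations to sparse modeling of signals and images, \emph{SIAM Rev.}, 51 (2009).
\bibitem{C98} J.-Y. Cai, A relation of primal-dual lattices and the complexity of shortest lattice vector problem, \emph{Theoret. Comput. Sci.}, 207 (1998).
\bibitem{CI17} M. Cheraghchi and P. Indyk, Nearly optimal deterministic algorithm for sparse Walsh--Hadamard transform, \emph{ACM Trans. Algorithms}, 13 (2017).
\bibitem{DKRS03} I. Dinur, G. Kindler, R. Raz and S. Safra, Approximating CVP to within almost-polynomial factors is NP-hard, \emph{Combinatorica}, 23 (2003).
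\bibitem{DE03} D. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, \emph{Proc. Natl. Acad. Sci. USA}, 100 (2003).
\bibitem{DMS03} I. Dumer, D. Micciancio and M. Sudan, Hardness of approximating the minimum distance of a linear code, \emph{IEEE Trans. Inform. Theory}, 49 (2003).
\bibitem{GUV09} V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes, \emph{J. ACM}, 56 (2009).
\bibitem{HS26} I. Hair and A. Sahai, Deterministic hardness of approximation for SVP in all finite $\ell_p$ norms, arXiv:2604.01451, 2026.
\bibitem{HeS25} Y. Hecht and M. Safra, Deterministic hardness of approximation of unique-SVP and GapSVP in $\ell_p$ norms for $p>2$, preprint, 2025.
\bibitem{K95} L. Khachiyan, On the complexity of approximating extremal determinants in matrices, \emph{J. Complexity}, 11 (1995).
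\bibitem{N95} B. Natarajan, Sparse approximate solutions to linear systems, \emph{SIAM J. Comput.}, 24 (1995).
\bibitem{O26} OpenAI, preprint on polynomial-factor hardness of the closest vector problem, 2026 (cited from memory).
\bibitem{RS97} R. Raz and S. Safra, A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP, \emph{Proc. STOC}, 1997.
\bibitem{S80} J. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, \emph{J. ACM}, 27 (1980).
\bibitem{S90} V. Shoup, New algorithms for finding irreducible polynomials over finite fields, \emph{Math. Comp.}, 54 (1990).
\bibitem{TUZ07} A. Ta-Shma, C. Umans and D. Zuckerman, Lossless condensers, unbalanced expanders, and extractors, \emph{Combinatorica}, 27 (2007).
\bibitem{TP14} A. Tillmann and M. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, \emph{IEEE Trans. Inform. Theory}, 60 (2014).
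\bibitem{T04} J. Tropp, Greed is good: algorithmic results for sparse approximation, \emph{IEEE Trans. Inform. Theory}, 50 (2004).
\bibitem{VV86} L. Valiant and V. Vazirani, NP is as easy as detecting unique solutions, \emph{Theoret. Comput. Sci.}, 47 (1986).
\bibitem{W26} D. Wan, NP-hardness of SVP in Euclidean space, arXiv:2603.27398, 2026.
\bibitem{W74} L. Welch, Lower bounds on the maximum cross correlation of signals, \emph{IEEE Trans. Inform. Theory}, 20 (1974).
\bibitem{Z12} Y.-B. Zhao, New and improved conditions for uniqueness of sparsest solutions of underdetermined linear systems, arXiv:1212.5682, 2012.
\end{thebibliography}

\end{document}
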